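\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cS{\mathcal{S}}
\def\cE{\mathcal{E}}
\def\lin{\mathrm{lin}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Cram\'er--Wold and Plancherel Theorems for\\ Autoregressive Slices of Probability Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized sliced probability metric (GSPM) compares two distributions through their images under a family of nonlinear functions. It is a metric only if these images determine the distribution. In high dimension, the known guarantees of this property rest on algebraic structure, symmetry, analyticity, or a small perturbation of these. We give a criterion of a different kind, valid in every dimension: the slices are computed autoregressively, by gates under which two inputs change order once as a parameter varies. The gates may be nonsmooth and arbitrarily far from linear. For additive gates we then prove a nonlinear Plancherel theorem. If a phase has a Lipschitz gradient and a triangular mixed Hessian with uniformly positive diagonal, its oscillatory integral operator is an isomorphism of $L^2$, with no smallness assumption. The corresponding maximum mean discrepancies are therefore equivalent to their linear counterparts. Without triangularity, the Plancherel theorem fails even for phases whose Hessian is arbitrarily close to the linear one. Finally, for smoother phases, the generalized sliced Cram\'er distance is equivalent to the square root of the energy distance on all probability measures in a ball. It controls the Wasserstein distance with the best exponent that any Lipschitz slices can achieve.
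\end{abstract}

\section{Introduction}

Two-sample testing, minimum distance estimation and generative modeling all need a distance between distributions that can be estimated in high dimension. Slicing provides one: both distributions are mapped to the real line in many ways, and the one-dimensional discrepancies are averaged. For linear maps no information is lost, by the theorem of Cram\'er and Wold \cite{cramerwold}. The Plancherel formula for the Radon transform makes this quantitative.

Kolouri et al.\ \cite{gsw} proposed to slice with nonlinear functions. Kolouri, Nadjahi, \c{S}im\c{s}ekli and Shahrampour \cite{gspm} then introduced the generalized sliced probability metrics (GSPMs), identified a subfamily with maximum mean discrepancies (MMDs), and used these as objectives for gradient flows. A GSPM separates distributions only when the underlying generalized Radon transform is injective, which they describe as a long-standing problem. For learning, one needs more than injectivity: a small objective should force the model to be close to the target. Neither classical theorem applies once the slices depend nonlinearly on their parameter.

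In this paper, we prove both theorems for a large class of nonlinear slices in every dimension. The slices are computed one coordinate at a time, as in an autoregressive flow \cite{maf}, and each step obeys a single-crossing condition. Theorem~\ref{thm:cw} shows that such slices determine the distribution. The proof counts how often two points exchange their order as the parameter moves. If two distributions have the same slices, the signed count is minus an integrated squared Cram\'er distance between their conditional laws of velocity. Single crossing forces the count to be zero.

We then turn to stability. Theorem~\ref{thm:pl} is a two-sided Plancherel inequality, with constants that depend only on the dimension and on bounds for second derivatives. Finally, Theorem~\ref{thm:energy} treats arbitrary probability measures in a ball, including empirical ones, and compares the generalized sliced Cram\'er distance of \cite{gspm} with the energy distance.

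\section{Preliminaries}

Let $d\ge2$ and $n=d-1$. We write a point of $\R^d$ as $x=(u,v)$, with $u\in\R^n$ and $v\in\R$, and we set $\jb{y}=(1+|y|^2)^{1/2}$. A defining function is a family $f_\theta:\R^d\to\R$ indexed by $\theta\in\R^n$. The slices of a measure $\mu$ are the pushforwards $f_{\theta\#}\mu$. Given a metric $\xi$ between distributions on $\R$, an exponent $r\ge1$ and a measure $\pi$ on $\R^n$, the GSPM of \cite{gspm} is
\begin{equation}
\zeta_f(\mu,\nu)=\Bigl(\int \xi^r(f_{\theta\#}\mu,f_{\theta\#}\nu)\,\pi(d\theta)\Bigr)^{1/r}.
\label{eq:gspm}
\end{equation}
It takes the form of an MMD when $r=2$ and $\xi(\alpha,\beta)=\|A(\alpha-\beta)\|_2$ for a linear operator $A$. Taking for $A$ the cumulative integral gives the generalized sliced Cram\'er distance. We write $\zeta_{\lin}$ for \eqref{eq:gspm} with the linear slices $v+\theta\cdot u$. Their level sets are all the hyperplanes not parallel to the $v$-axis.

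\subsection{Invertibility of the Generalized Radon Transform}

{\bf Explicit families:} Slices of the form $\theta\cdot\Phi(x)$, with $\Phi$ injective, reduce to the Cram\'er--Wold theorem. This covers the polynomial slices of \cite{gsw,gspm} and the augmented slices of \cite{asw}. Palamodov \cite{palamodov} gives exact inversion formulas for further families with special algebraic structure.

{\bf Smooth families:} For smooth defining functions with nondegenerate mixed Hessian, Beylkin \cite{beylkin} reduced inversion to a Fredholm equation, which need not be uniquely solvable. Indeed, weighted transforms can have a kernel \cite{boman,gn}. Under the Bolker condition, analytic transforms are injective on compactly supported data \cite{bq,fsu,hz}. Homan and Zhou \cite{hz} extended this, with a stability estimate, to small perturbations in $C^k$ with $k\gg d$.

{\bf Curves in the plane:} Mukhometov's energy method \cite{mukhometov} proves injectivity for smooth simple families of curves without analyticity. Assylbekov and Dairbekov \cite{ad} treat $1$-forms. By Stokes' theorem, their result recovers a smooth compactly supported density from its masses on one side of each curve. This is the closest precedent for Theorem~\ref{thm:cw}, and our crossing count is a relative of these energy identities.

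{\bf Oscillatory integrals:} For smooth phases, the upper bound in Theorem~\ref{thm:pl} is classical \cite{hormander,af}. The new part is the lower bound, for which we know no earlier statement even when $d=2$.

\section{Autoregressive Slices}

A \emph{gate} is a continuous function $(\theta,u,v)\mapsto g_\theta(u,v)$ of three real variables that satisfies the following two conditions.

\begin{condition}
\label{c:reg}
For each $u$, the function $g_\theta(u,v)$ is increasing in $v$, and $(\theta,v)\mapsto(\theta,g_\theta(u,v))$ is a locally bi-Lipschitz homeomorphism of $\R^2$.
\end{condition}

\begin{condition}
\label{c:cross}
For $u'<u$ and any $v,v'$, the sign of $g_\theta(u,v)-g_\theta(u',v')$ is a nondecreasing function of $\theta$. It equals $-1$ near $-\infty$ and $+1$ near $+\infty$.
\end{condition}

Condition~\ref{c:cross} is a single-crossing property, as in monotone comparative statics \cite{ms}. Two inputs may cross tangentially, or remain tied on a whole interval. In particular, no lower bound on a mixed derivative is assumed.

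We call a defining function \emph{autoregressive} if $f_\theta(u,v)=z_1$, where
\begin{equation}
z_{n+1}=v,\qquad z_k=g^k_{\theta_k}\bigl(u_k,z_{k+1};\,u_{<k},\theta_{>k}\bigr),\quad k=n,\dots,1.
\label{eq:ar}
\end{equation}
Here $g^k$ is jointly continuous and is a gate for every value of the context $(u_{<k},\theta_{>k})$. Its dependence on the context is otherwise arbitrary. A gate is \emph{additive} if it has the form $v+c(u,\theta)$. Linear slices use the additive gate $v+\theta u$ at every step.

\begin{theorem}
\label{thm:cw}
Let $f$ be autoregressive. Let $\mu,\nu$ be probability measures on $\R^d$ such that $f_{\theta\#}\mu=f_{\theta\#}\nu$ for a dense set of $\theta\in\R^n$. If $\mu$ and $\nu$ have densities, then $\mu=\nu$. If all the gates are additive, then $\mu=\nu$ with no assumption on the measures.
\end{theorem}

All proofs are in the supplementary material. No moment or support condition is needed. Whenever $\pi$ has full support, the theorem makes \eqref{eq:gspm} a metric on densities, possibly with infinite values, for every choice of $\xi$. We give two ways to build gates.

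\subsection{First example: increasing differences}

Let $c$ be locally Lipschitz. Then $v+c(u,\theta)$ is a gate exactly when $\theta\mapsto c(u,\theta)-c(u',\theta)$ is nondecreasing and onto $\R$ for all $u'<u$. This holds for
\[
c(u,\theta)=\theta u+\sum_{j=1}^J\alpha_j(\theta)\beta_j(u)
\]
with nondecreasing, locally Lipschitz $\alpha_j,\beta_j$, such as ReLU networks with nonnegative weights. It also holds for $c(u,\theta)=-G(u-\theta)$ with $G$ convex and superlinear. In \eqref{eq:ar}, the weights can be produced from the context by another network.

\subsection{Second example: flows of differential equations}

Let $g_\theta(u,v)$ be the value at time $\theta$ of the solution of $\dot t=V(\theta,t,u)$ with $t(0)=v$. Suppose that $V$ is continuous, that it is $L(\theta)$-Lipschitz in $t$ with $L$ bounded and integrable, and that $V-\kappa u$ is nondecreasing in $u$ for some $\kappa>0$. Condition~\ref{c:reg} follows from Gr\"onwall's inequality. The difference $\Delta$ in Condition~\ref{c:cross} satisfies $\dot\Delta\ge \ell\Delta+\kappa(u-u')$ for some function $\ell$ with $|\ell|\le L$. Hence $\Delta\exp(-\int_0^\theta\ell)$ increases from $-\infty$ to $+\infty$, and $g$ is a gate. It is generally not additive.

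\section{A Plancherel Theorem for GSPMs}

We now consider $f_\theta(u,v)=v+c(u,\theta)$. For an integrable function $h$ on $\R^d$, the characteristic function of a slice is
\begin{equation}
\int e^{i\tau f_\theta}h\,dx=T_\tau h_\tau(\theta),\qquad
T_\tau\varphi(\theta)=\int e^{i\tau c(u,\theta)}\varphi(u)\,du,\qquad
h_\tau(u)=\int e^{i\tau v}h(u,v)\,dv.
\label{eq:slice}
\end{equation}
For linear slices, $T_\tau$ is a rescaled Fourier transform.

\begin{condition}
\label{c:twist}
The function $c$ on $\R^n\times\R^n$ has a Lipschitz gradient. There is $K\ge1$ such that, almost everywhere, all its second partial derivatives are bounded by $K$ and
\[
\partial_{u_i}\partial_{\theta_j}c=0\quad(j<i),\qquad \partial_{u_k}\partial_{\theta_k}c\ge 1/K\quad(1\le k\le n).
\]
\end{condition}

Such an $f$ is autoregressive with additive gates; see \eqref{eq:split} below. The constant $K$ may be arbitrarily large.

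\begin{theorem}
\label{thm:pl}
Under Condition~\ref{c:twist}, for every $\tau\ne0$, the operator $T_\tau$ extends to an isomorphism of $L^2(\R^n)$, and
\begin{equation}
C_K^{-n}\|\varphi\|_2\le\Bigl(\frac{|\tau|}{2\pi}\Bigr)^{n/2}\|T_\tau\varphi\|_2\le C_K^{n}\|\varphi\|_2,
\label{eq:frame}
\end{equation}
where $C_K$ is a polynomial in $K$ with absolute coefficients.

Consequently, let the slicing measure be Lebesgue measure, let $r=2$, and let $\xi(\alpha,\beta)=\|A(\alpha-\beta)\|_2$ for any Fourier multiplier $A$. Then all square-integrable densities $p,q$ satisfy
\begin{equation}
C_K^{-n}\,\zeta_{\lin}(p,q)\le\zeta_f(p,q)\le C_K^{n}\,\zeta_{\lin}(p,q)\qquad\text{in }[0,\infty].
\label{eq:equiv}
\end{equation}
\end{theorem}

The constants do not depend on $A$. They are therefore uniform in the bandwidth of the smoothing kernels used in \cite{gspm}. For $A=|\partial_t|^{n/2}$, the distance $\zeta_f(p,q)$ is equivalent to $\|p-q\|_2$. Two derivatives suffice in every dimension.

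One might expect a positive definite mixed Hessian to be enough. It is not, already for $d=3$.

\begin{proposition}
\label{prop:sharp}
Let $n=2$. For every $\varepsilon>0$ there is a smooth $c$, with bounded derivatives of every order at least two, such that $\|\nabla^2(c-u\cdot\theta)\|_\infty<\varepsilon$ and $T_1$ is not bounded below on $L^2(\R^2)$.
\end{proposition}

\section{The Generalized Sliced Cram\'er Distance}

In applications the measures are empirical and $\theta$ is drawn at random. We therefore let $A$ be the cumulative integral, $r=2$, and take the finite slicing measure
\[
\pi(d\theta)=\jb{\theta}^{-(d+1)}d\theta .
\]
With this choice, $\zeta_{\lin}^2$ is the squared Cram\'er distance integrated over unit directions in a hemisphere. It is thus a constant multiple of the energy distance \cite{bf},
\[
\cE(\mu,\nu)=2\E|X-Y|-\E|X-X'|-\E|Y-Y'|,
\]
where $X,X'\sim\mu$ and $Y,Y'\sim\nu$ are independent.

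\begin{theorem}
\label{thm:energy}
There is an integer $N_d$ with the following property. Assume Condition~\ref{c:twist}. Assume also that $c\in C^{N_d}$, that its derivatives of orders $2,\dots,N_d$ are bounded by $K$, and that $|\nabla c(0,0)|\le K$. Then all probability measures $\mu,\nu$ on the unit ball satisfy
\[
C^{-1}\cE(\mu,\nu)\le\zeta_f^2(\mu,\nu)\le C\,\cE(\mu,\nu),
\]
where $C$ depends only on $K$ and $d$.
\end{theorem}

\begin{corollary}
\label{cor:w1}
In the setting of Theorem~\ref{thm:energy}, with $\hat\mu_N$ the empirical measure of $N$ independent samples from $\mu$,
\[
W_1(\mu,\nu)\le C\,\zeta_f(\mu,\nu)^{2/(d+1)},\qquad \E\,\zeta_f^2(\hat\mu_N,\mu)\le C/N .
\]
The first inequality fails with any larger exponent for every generalized sliced Cram\'er distance, on any parameter space, such that $\int\mathrm{Lip}(f_\theta)\,\pi(d\theta)<\infty$ on the ball.
\end{corollary}

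The constants are uniform over the class. The defining function may therefore be changed during training, and a vanishing loss still implies convergence in $W_1$, provided that $K$ stays bounded.

\section{Conclusion}

Single crossing, applied one coordinate at a time, makes a GSPM a metric in any dimension. With additive gates and two-sided bounds on the mixed derivatives, nonlinear slices retain as much information as linear ones, up to constants. The results have limits. For non-additive gates we treat only densities and give no stability estimate, and the constants in \eqref{eq:frame} are exponential in the dimension. Our theorems describe what a small loss implies. They do not assert that a gradient flow reaches a small loss.

\clearpage
\section*{Supplementary Material}

We first prove three lemmas in which $u$ and $\theta$ are scalar. The first is the crossing count, a computation of Kac--Rice type.

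\begin{lemma}
\label{lem:cross}
Let $g$ be a gate and $\lambda$ a finite positive measure on $\R$. Let $h=p(u,v)\,\lambda(du)\,dv$ be a finite signed measure. If $g_{\theta\#}h=0$ for all $\theta$, then $h=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the order at infinity.} Fix $x=(u,v)$. The set $\{x':g_\theta(x')<g_\theta(x)\}$ has $h$-measure zero. As $\theta\to+\infty$, its indicator converges pointwise to that of $\{u'<u\}\cup\{u'=u,\ v'<v\}$. This union therefore has $h$-measure zero. Letting $v\to-\infty$ gives
\begin{equation}
h\{x':u'<u\}=0\qquad\text{for all }u.
\label{eq:marg}
\end{equation}
It follows that $h$ vanishes on every vertical line. We may thus remove the atoms of $\lambda$ and assume that it has none.

\emph{Step 2: counting crossings.} Let $\rho(\theta,\cdot,u)$ be the inverse of $g_\theta(u,\cdot)$. Let $q$ be any Borel function integrable for $\lambda(du)\,dv$. At points $(\theta,t)$ where $\rho(\cdot,\cdot,u)$ is differentiable, we have $\partial_t\rho>0$, and we set
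\[
V(\theta,t,u)=-\frac{\partial_\theta\rho}{\partial_t\rho},\qquad m_q(\theta,t,u)=q(u,\rho)\,\partial_t\rho .
\]
Elsewhere we set both to zero. For each $u$ and almost every $\theta$, the function $m_q(\theta,\cdot,u)$ is the density of the image of $q(u,v)\,dv$ under $g_\theta(u,\cdot)$. The hypothesis therefore gives
\begin{equation}
\int m_p(\theta,t,u)\,\lambda(du)=0\qquad\text{for a.e. }(\theta,t).
\label{eq:mass}
\end{equation}

Fix $u'<u$. For $v\in\R$, put $t(\theta)=g_\theta(u,v)$ and $R(\theta)=\rho(\theta,t(\theta),u')$. The sign of $R(\theta)-v'$ is that of $g_\theta(u,v)-g_\theta(u',v')$. Condition~\ref{c:cross}, applied for every $v'$, shows that the locally Lipschitz function $R$ is nondecreasing and onto $\R$.

The homeomorphism in Condition~\ref{c:reg} preserves null sets. Hence, for almost every $v$, both $\rho(\cdot,\cdot,u)$ and $\rho(\cdot,\cdot,u')$ are differentiable at $(\theta,t(\theta))$ for almost every $\theta$. Abbreviate $V=V(\theta,t,u)$ and $V'=V(\theta,t,u')$. Differentiating $\rho(\theta,t(\theta),u)=v$ gives $\dot t=V$, and then
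\[
\dot R=\partial_t\rho(\theta,t,u')\,(V-V').
\]
In particular, $V\ge V'$ for almost every $(\theta,t)$. The substitution $v'=R(\theta)$ gives, for $b\in\R\cup\{+\infty\}$,
\[
\int_{-\infty}^{R(b)}p(u',v')\,dv'=\int_{-\infty}^{b}m_p(\theta,t(\theta),u')\,(V-V')\,d\theta .
\]
Multiply by $q(u,v)$, and integrate over $v$ and over $u'<u$. Since $\lambda$ has no atoms, $(V-V')_+$ vanishes almost everywhere on $\{u'\ge u\}$. We obtain
\begin{multline}
\iint q(x)\;h\{x':u'<u,\ g_b(x')<g_b(x)\}\;\lambda(du)\,dv\\
=\int_{-\infty}^b\!\int_\R\iint m_q(\theta,t,u)\,m_p(\theta,t,u')\,(V-V')_+\,\lambda(du)\lambda(du')\,dt\,d\theta .
\label{eq:count}
\end{multline}
For $b=+\infty$, the constraint involving $g_b$ is omitted. The same computation with $|p|$ and $|q|$ bounds the absolute integral by $\|p\|_1\|q\|_1$. This justifies the uses of Fubini's theorem above and below.

\emph{Step 3: the count has a sign.} Let $\sigma_{\theta,t}$ be the image of $m_p(\theta,t,u)\lambda(du)$ under $u\mapsto V(\theta,t,u)$. By \eqref{eq:mass}, it has total mass zero for almost every $(\theta,t)$. Since $(z-z')_+=\int 1_{\{z'\le s<z\}}\,ds$,
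\[
\iint (z-z')_+\,\sigma_{\theta,t}(dz)\,\sigma_{\theta,t}(dz')=-\int\sigma_{\theta,t}\bigl((-\infty,s]\bigr)^2ds .
\]
Take $q=p$ and $b=+\infty$ in \eqref{eq:count}. The left side is zero by \eqref{eq:marg}. Hence $\sigma_{\theta,t}=0$ for almost every $(\theta,t)$.

\emph{Step 4: conclusion.} The integral over $u'$ on the right of \eqref{eq:count} now vanishes almost everywhere, whatever $q$ is. Taking $b=0$, we find that
\[
J(u,t)=h\{x':u'<u,\ g_0(x')<t\}
\]
vanishes for $\lambda(du)\,dt$-almost every $(u,t)$. The function $J$ is continuous, because $|h|$ charges neither a vertical line nor a level set of $g_0$. It is also constant in $u$ on each interval outside the support of $\lambda$. So $J\equiv0$. The image of $h$ under the injective map $(u,v)\mapsto(u,g_0(u,v))$ is therefore zero, and $h=0$.
\end{proof}

In the next two lemmas, all norms and inner products are those of $L^2(\R)$ or $L^2(\R^2)$, and subscripts denote partial derivatives. The symbol $\lesssim$ hides a polynomial in $K$. We use $\hat F(\omega)=\int e^{-i\omega\theta}F(\theta)\,d\theta$.

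\begin{lemma}
\label{lem:packets}
Let $\eta(u,\theta)$ be real and $K$-Lipschitz in each variable. Suppose that $\eta_u\ge1/K$ almost everywhere, or that $\eta_u\le-1/K$ almost everywhere. Put $D=\partial_\theta-i\eta$.
\begin{enumerate}
\item[(i)] For $F\in H^1(\R)$ there is $\Phi(u,\theta)$ such that $\int\Phi\,du=F$, $\int|\Phi|\,du\le\|\hat F\|_{L^1}$, and $\|\Phi\|+\|D\Phi\|\lesssim\|F\|$.
\item[(ii)] For $F\in C_c^\infty(\R)$ one can write $F(\theta)=Da(u,\theta)+b(u,\theta)$, with $\|a\|+\|b\|+\|b_u\|\lesssim\|F\|$. Moreover, $a$ and $b$ decay exponentially in $\theta$, uniformly in $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tilde\eta$ be the convolution of $\eta$ with a fixed smooth, compactly supported probability density. Then $\tilde\eta-\eta$ and the first and second derivatives of $\tilde\eta$ are $\lesssim1$ in absolute value. Also $|\tilde\eta_u|\ge1/K$, with constant sign. For a bounded function $\gamma$, define
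\[
[\gamma]F(u,\theta)=\frac1{2\pi}\int\gamma\bigl(\omega-\tilde\eta(u,\theta)\bigr)\hat F(\omega)e^{i\omega\theta}\,d\omega .
\]
Substitute $s=\tilde\eta(u,\theta)$ for $u$, and apply Plancherel's theorem in $\theta$ at fixed $s$. This gives
\begin{equation}
\|[\gamma]F\|^2\le K\|\gamma\|^2\|F\|^2 .
\label{eq:packet}
\end{equation}
Differentiation gives
\[
\partial_u[\gamma]F=-\tilde\eta_u[\gamma']F,\qquad
D[\gamma]F=[i\omega\gamma(\omega)]F-\tilde\eta_\theta[\gamma']F+i(\tilde\eta-\eta)[\gamma]F .
\]
For (i), let $\gamma$ be the standard Gaussian density and take $\Phi=|\tilde\eta_u|\,[\gamma]F$. The claims follow from the same substitution and these formulas.

For (ii), let $\gamma(\omega)=(1+i\omega)^{-1}$, so that $i\omega\gamma=1-\gamma$. Take
\[
a=[\gamma]F,\qquad b=\bigl(1-i(\tilde\eta-\eta)\bigr)[\gamma]F+\tilde\eta_\theta[\gamma']F .
\]
Then $F=Da+b$. The bounds follow from \eqref{eq:packet}, since $\gamma,\gamma',\gamma''\in L^2$. The decay follows from $[\gamma]F=\int_0^\infty e^{-s+is\tilde\eta}F(\theta-s)\,ds$ and the analogous formula for $[\gamma']F$.
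\end{proof}

The next lemma is the core of Theorem~\ref{thm:pl}. Its upper bound adapts Hwang's integration by parts \cite{hwang}. Its lower bound treats $c_{u\theta}$ as a magnetic field and uses the commutator identity familiar from magnetic Schr\"odinger operators \cite{ahs}.

\begin{lemma}
\label{lem:twist}
Let $c\in C^1(\R^2)$ be real. Suppose that $c_u$ and $c_\theta$ are $K$-Lipschitz in each variable, and that $c_{u\theta}\ge1/K$ almost everywhere. Then $T\varphi(\theta)=\int e^{ic(u,\theta)}\varphi(u)\,du$ extends to an isomorphism of $L^2(\R)$, and $\|\varphi\|\lesssim\|T\varphi\|\lesssim\|\varphi\|$.
\end{lemma}

\begin{proof}
Fix $\varphi\in C_c^\infty(\R)$, and put
\[
\psi(u,\theta)=e^{ic(u,\theta)}\varphi(u),\qquad D=\partial_\theta-ic_\theta .
\]
Then $D\psi=0$ and $\partial_uD-D\partial_u=-ic_{u\theta}$. We use Lemma~\ref{lem:packets} with $\eta=c_\theta$. We also use it with the variables exchanged and $\eta=-c_u$. In that case its operator is $\partial_u+ic_u=e^{-ic}\partial_ue^{ic}$.

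\emph{Step 1: the upper bound.} Let $G\in C_c^\infty(\R)$, and write $G=Da+b$ by part (ii). The exchanged version of (ii), applied to $\varphi$ and multiplied by $e^{ic}$, gives $\psi=\partial_ua^*+b^*$ with $\|a^*\|+\|b^*\|\lesssim\|\varphi\|$. Integrating by parts in $\theta$ and then in $u$, we get
\[
\langle T\varphi,G\rangle=\iint\psi\,\overline{(Da+b)}=\iint\psi\,\bar b=-\langle a^*,b_u\rangle+\langle b^*,b\rangle .
\]
The last step is valid because $a^*(\cdot,\theta)$ and $b(\cdot,\theta)$ belong to $H^1(\R)$ for almost every $\theta$. Thus $\|T\varphi\|\lesssim\|\varphi\|$.

\emph{Step 2: a square-integrable primitive.} This step is qualitative, and its constants may depend on $\varphi$ and $c$. Let
\[
F=T\varphi,\qquad H_0(u,\theta)=\int_{-\infty}^u\psi(s,\theta)\,ds .
\]
On a compact interval containing the support of $\varphi$, we have $|c_u|\ge|\theta|/(2K)$ for large $|\theta|$. One integration by parts shows that the integral of $\beta e^{ic}$ over any subinterval is $O(\|\beta\|_{W^{1,\infty}}/\jb\theta)$. In particular $H_0=O(\jb\theta^{-1})$. For large $|\theta|$, the same estimate also gives
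\[
F=i\int\Bigl(\frac{\varphi'}{c_u}-\frac{\varphi\,c_{uu}}{c_u^2}\Bigr)e^{ic}\,du=O(\jb\theta^{-2}).
\]
Now $c_\theta(0,\theta)=O(\jb\theta)$, while $c_\theta(\cdot,\theta)-c_\theta(0,\theta)$ is bounded in $W^{1,\infty}$ on the interval. It follows that $\partial_\theta H_0=O(1)$ and $F'=O(\jb\theta^{-1})$. So $F\in H^1(\R)$.

Let $\Phi=\tilde\eta_u[\gamma]F$ be the function from part (i), with $\gamma$ Gaussian. Put $\Gamma(\omega)=\int_\omega^\infty\gamma$ and $H=H_0-[\Gamma]F$. Then
\begin{equation}
H_u=\psi-\Phi,\qquad DH_u=-D\Phi .
\label{eq:H}
\end{equation}
To see that $H\in L^2(\R^2)$, write
\[
H=(H_0-1_{\{u>0\}}F)+(1_{\{u>0\}}-1_{\{\tilde\eta>0\}})F+(1_{\{\tilde\eta>0\}}F-[\Gamma]F).
\]
The first term is $O(\jb\theta^{-1})$ and is supported in a bounded range of $u$. For each $\theta$, the second is supported on an interval of length at most $K|\tilde\eta(0,\theta)|=O(\jb\theta)$, and it is $O(\jb\theta^{-2})$. By the substitution used for \eqref{eq:packet}, the squared norm of the third is at most
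\[
K\iint|1_{\{s>0\}}-\Gamma(\omega-s)|^2|\hat F(\omega)|^2\,ds\,d\omega\le C\int\jb\omega|\hat F(\omega)|^2d\omega<\infty .
\]
Finally, $\partial_\theta[\Gamma]F=[\Gamma]F'+\tilde\eta_\theta[\gamma]F$. On the disc $B_R$ with $R\ge1$, we have $|\tilde\eta|=O(R)$. The same substitution gives $\|[\Gamma]F'\|_{L^2(B_R)}\le C\sqrt R\,\|F'\|$, which also defines this term by approximation. Altogether,
\begin{equation}
H\in L^2(\R^2)\cap H^1_{\rm loc}(\R^2),\qquad\|\nabla H\|_{L^2(B_R)}=O(R).
\label{eq:growth}
\end{equation}

\emph{Step 3: the commutator estimate.} Every compactly supported $Y\in H^1(\R^2)$ satisfies
\[
\iint c_{u\theta}|Y|^2=-2\,\mathrm{Im}\langle Y_u,DY\rangle .
\]
For smooth $Y$ this follows from the commutation relation by integration by parts, and the general case follows by density. Apply it to $Y=\chi H$, where $\chi=\chi_0(\cdot/R)$ for a real $\chi_0\in C_c^\infty(B_2)$ equal to one on $B_1$. By \eqref{eq:H},
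\[
\langle\chi^2H_u,DH\rangle=\langle\chi^2D\Phi,H\rangle-2\langle\chi\chi_\theta H_u,H\rangle .
\]
Since $|c_\theta|=O(R)$ on $B_{2R}$, each term that contains a derivative of $\chi$ is bounded by
\[
C\bigl(R^{-1}\|\nabla H\|_{L^2(B_{2R})}+\|H\|\bigr)\|H\|_{L^2(\R^2\setminus B_R)} .
\]
This tends to zero by \eqref{eq:growth}. Letting $R\to\infty$, we obtain
\[
K^{-1}\|H\|^2\le\iint c_{u\theta}|H|^2=-2\,\mathrm{Im}\langle D\Phi,H\rangle .
\]
Hence $\|H\|\le2K\|D\Phi\|\lesssim\|F\|$.

\emph{Step 4: the lower bound.} Apply the exchanged version of (i) to $\varphi$, and multiply by $e^{ic}$. This gives $\Psi$ with $\int e^{-ic}\Psi\,d\theta=\varphi$ and $\|\Psi\|+\|\Psi_u\|\lesssim\|\varphi\|$. For almost every $\theta$, both $H(\cdot,\theta)$ and $\Psi(\cdot,\theta)$ belong to $H^1(\R)$. By \eqref{eq:H},
\[
\|\varphi\|^2=\iint\psi\,\overline\Psi=-\langle H,\Psi_u\rangle+\langle\Phi,\Psi\rangle\lesssim\|F\|\,\|\varphi\| .
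\]
Both bounds extend to $L^2$ by density. The hypotheses are symmetric in $u$ and $\theta$, so $T^*$ is also bounded below. Therefore $T$ is onto.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:cw}}

Let $h=\mu-\nu$. The slices are weakly continuous in $\theta$, so $f_{\theta\#}h=0$ for every $\theta$. Assume first that
\begin{equation}
h=p(u,v)\,\lambda(du)\,dv\qquad\text{for a finite positive measure $\lambda$ on $\R^n$.}
\label{eq:ac}
\end{equation}
This holds when $\mu$ and $\nu$ have densities.

For $0\le k\le n$, let $h^k$ be the image of $h$ under $x\mapsto(u_{\le k},z_{k+1})$, with $z_{k+1}$ as in \eqref{eq:ar}. It depends on $\theta$ only through $\theta_{>k}$. For fixed $u$, the map $v\mapsto z_{k+1}$ is a locally bi-Lipschitz homeomorphism of $\R$. So $h^k$ is absolutely continuous with respect to $\lambda_k(du_{\le k})\,dz$, where $\lambda_k$ is the marginal of $\lambda$.

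We have $h^0=0$ for all $\theta$. Suppose that $h^{k-1}=0$ for all $\theta$, and fix $\theta_{>k}$. Put $y=u_{<k}$, and disintegrate $\lambda_k=\lambda_{k-1}(dy)\lambda^y(du_k)$. Then
\[
h^k=\lambda_{k-1}(dy)\,h^{k,y}(du_k,dz),
\]
where almost every $h^{k,y}$ is finite and absolutely continuous with respect to $\lambda^y(du_k)\,dz$. The identity $h^{k-1}=0$ says that, for each $\theta_k$ and almost every $y$, the image of $h^{k,y}$ under $g^k_{\theta_k}(\cdot,\cdot\,;y,\theta_{>k})$ is zero. Discard one null set of $y$ for all rational $\theta_k$. By continuity, the image is then zero for all real $\theta_k$. Lemma~\ref{lem:cross} gives $h^{k,y}=0$ for almost every $y$, so $h^k=0$. By induction, $h=h^n=0$.

If the gates are additive, then $f_\theta(u,v)=v+c(u,\theta)$. Convolving an arbitrary $h$ with a Gaussian in $v$ convolves each slice with the same Gaussian. The result has zero slices and is of the form \eqref{eq:ac}, so it vanishes. Letting the variance tend to zero gives $h=0$. \qed

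\subsection*{Proof of Theorem \ref{thm:pl}}

Write
\begin{equation}
c(u,\theta)=c(0,\theta)+\sum_{k=1}^nc_k(u,\theta),\qquad c_k(u,\theta)=c\bigl((u_{\le k},0),\theta\bigr)-c\bigl((u_{<k},0),\theta\bigr).
\label{eq:split}
\end{equation}
The function $\partial_{u_k}c$ does not depend on $\theta_{<k}$, so $c_k$ depends only on $(u_{\le k},\theta_{\ge k})$. For every context $(u_{<k},\theta_{>k})$, it satisfies the hypotheses of Lemma~\ref{lem:twist} in $(u_k,\theta_k)$, with constant $2K$. Absorbing $c(0,\theta)$ into $c_1$ also shows that $f$ is autoregressive.

Let $T^{(k)}$ act on functions of $(u_{\le k},\theta_{>k})$ by integrating against $e^{ic_k}$ in $u_k$. The result is a function of $(u_{<k},\theta_{\ge k})$. Apply Lemma~\ref{lem:twist} for each context, and integrate over the context. This shows that $T^{(k)}$ and its adjoint are bounded above and below on $L^2(\R^n)$, with the same constants as in the lemma. Since
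\[
T_1=e^{ic(0,\theta)}\,T^{(1)}T^{(2)}\cdots T^{(n)},
\]
the first assertion holds for $\tau=1$.

For $\tau>0$, the phase
\begin{equation}
c^\tau(y,y')=\tau\,c(y/\sqrt\tau,\,y'/\sqrt\tau)
\label{eq:rescale}
\end{equation}
satisfies Condition~\ref{c:twist} with the same $K$, and rescaling gives \eqref{eq:frame}. Complex conjugation handles $\tau<0$.

Let $a$ be the symbol of $A$, and let $h=p-q$. By \eqref{eq:slice},
\[
\zeta_f^2(p,q)=\frac1{2\pi}\int|a(-\tau)|^2\,\|T_\tau h_\tau\|_2^2\,d\tau ,
\]
and $h_\tau\in L^1\cap L^2$ for almost every $\tau$. For linear slices, the middle term of \eqref{eq:frame} equals $\|\varphi\|_2$. Integrating \eqref{eq:frame} gives \eqref{eq:equiv}. \qed

\subsection*{Proof of Proposition \ref{prop:sharp}}

Take $c(u,\theta)=u\cdot\theta-B(\theta-u)$, with $B\in C_c^\infty(\R^2)$ real. Up to unimodular factors in $u$ and $\theta$, the operator $T_{-1}$ is convolution with $e^{i(|y|^2/2+B(y))}$. Its Fourier multiplier is continuous, and its value at the origin is
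\[
M(B)=2\pi i+\int e^{i|y|^2/2}\bigl(e^{iB(y)}-1\bigr)\,dy .
\]
If $M(B)=0$, then neither $T_{-1}$ nor its conjugate $T_1$ is bounded below.

Fix a probability density $\beta\in C_c^\infty(1,2)$. For large $L$, and for $z\in\mathbb C$ with $|z+4\pi|\le1$, set
\[
w_L(y)=\frac{\beta(\log|y|/\log L)}{2\pi|y|^2\log L},\qquad B_z(y)=\mathrm{Re}\bigl(ze^{-i|y|^2/2}\bigr)\,w_L(y).
\]
Then $\int w_L=1$, $\int w_L^2\to0$, and $\|\nabla^2B_z\|_\infty=O(1/\log L)$. Integration by parts in the variable $|y|^2$ gives $\int e^{i|y|^2}w_L\to0$. Therefore
\[
M(B_z)=2\pi i+iz/2+o(1),
\]
uniformly in $z$. For large $L$, the continuous map $z\mapsto z+2iM(B_z)$ sends the disc $|z+4\pi|\le1$ into itself. By Brouwer's theorem it has a fixed point, and there $M(B_z)=0$. \qed

\subsection*{Proof of Theorem \ref{thm:energy}}

From now on, implied constants depend only on $K$ and $d$. We fix a large exponent $N$ depending on $d$, and choose $N_d$ large enough for the integrations by parts below. Let $h=\mu-\nu$ and $s=(d+1)/2$, so that $2s=n+2$. We prove that
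\begin{equation}
\zeta_f(\mu,\nu)\asymp\|h\|_{H^{-s}} .
\label{eq:sob}
\end{equation}
This suffices, because the linear slices also satisfy the hypotheses.

The usual formula for the Cram\'er distance gives
\begin{equation}
\zeta_f^2=-\frac12\iint d_f(x,x')\,h(dx)\,h(dx'),\qquad d_f(x,x')=\int|f_\theta(x)-f_\theta(x')|\,\pi(d\theta).
\label{eq:kernel}
\end{equation}
On the ball of radius $2$, we have $\mathrm{Lip}(f_\theta)\lesssim\jb\theta$, so $d_f$ is Lipschitz there. Also $s>d/2$. Both sides of \eqref{eq:sob} therefore pass to the limit under mollification. We may assume that $h$ is smooth, has integral zero, and is supported in the ball of radius $2$. By \eqref{eq:slice},
\begin{equation}
\zeta_f^2=\frac1{2\pi}\int I_f(\tau)\,\frac{d\tau}{\tau^2},\qquad I_f(\tau)=\int|T_\tau h_\tau(\theta)|^2\jb\theta^{-2s}\,d\theta .
\label{eq:I}
\end{equation}

\emph{Step 1: small frequencies are not needed for linear slices.} For $\omega\in\R^n$, the function $k(\tau)=\hat h(\omega,\tau)$ is the Fourier transform of a function supported in $[-2,2]$. Hence $k=k*k_0$ for a fixed Schwartz function $k_0$. For $0<\delta\le1$, this gives
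\[
\sup_{|\tau|\le\delta}|k|\le C\delta\sup_{|\tau|\le\delta}|k|+C\Bigl(\int_{|\tau|\ge\delta}|k|^2\jb\tau^{-2s}d\tau\Bigr)^{1/2}.
\]
Fix $\delta$ with $C\delta\le1/2$, and absorb the first term. Then square, multiply by $\jb\omega^{-2s}$, and integrate in $\omega$, using $\jb\omega\jb\tau\ge\jb{(\omega,\tau)}$. We obtain
\begin{equation}
\|h\|_{H^{-s}}^2\asymp\iint_{|\tau|\ge\delta}\frac{|\hat h(\omega,\tau)|^2}{|(\omega,\tau)|^{2s}}\,d\omega\,d\tau=\int_{|\tau|\ge\delta}I_{\lin}(\tau)\,\frac{d\tau}{\tau^2}.
\label{eq:high}
\end{equation}

\emph{Step 2: $I_f(\tau)\asymp I_{\lin}(\tau)$ for $|\tau|\ge\delta$.} We transfer Theorem~\ref{thm:pl} to a weighted space. The method is the commutator argument used for Wiener algebras of operators \cite{sjostrand,cgnr}. Since $I_f$ is even, let $\tau\ge\delta$, and put $\ell=\sqrt\tau$. Let $T$ be the operator with kernel $e^{ic^\tau}$, with $c^\tau$ as in \eqref{eq:rescale}. The derivatives of $c^\tau$ of orders $2,\dots,N_d$ are bounded uniformly in $\tau$. The function $\varphi(y)=\ell^{-n}h_\tau(y/\ell)$ is supported in $\{|y|\le2\ell\}$, and
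\begin{equation}
I_f(\tau)=\ell^{-n}\bigl\|\jb{\cdot/\ell}^{-s}\,T\varphi\bigr\|_2^2 .
\label{eq:Ir}
\end{equation}

Fix a real, smooth window $\phi$ supported in the unit ball, with $\|\phi\|_2=1$. The short-time Fourier transform
\[
\cS\varphi(y,\omega)=(2\pi)^{-n/2}\int\varphi(t)\,\phi(t-y)\,e^{-it\cdot\omega}\,dt
\]
is an isometry into $L^2(\R^{2n})$. The projection $P=\cS\cS^*$ has kernel $O(\jb{z-z'}^{-N})$. Let $Q=\cS T\cS^*$, and write $z=(y,\omega)$ and $z'=(y',\omega')$. In the integral for the kernel of $Q$, expand $c^\tau$ to first order at $(y,y')$. The remainder has bounded derivatives on the supports of the windows. Integration by parts gives
\[
|Q(z',z)|\lesssim\bigl(1+|\omega+\nabla_yc^\tau(y,y')|+|\omega'-\nabla_{y'}c^\tau(y,y')|\bigr)^{-N}.
\]
By triangularity, the maps $y'\mapsto\nabla_yc^\tau$ and $y\mapsto\nabla_{y'}c^\tau$ are uniformly bi-Lipschitz bijections of $\R^n$. The equations $\omega=-\nabla_yc^\tau$ and $\omega'=\nabla_{y'}c^\tau$ therefore define a uniformly bi-Lipschitz bijection $z\mapsto z'=\Lambda(z)$. It satisfies $|Q(z',z)|\lesssim\jb{z'-\Lambda(z)}^{-N}$.

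For $0<\varepsilon\le1$, set $w_2(z')=\jb{\varepsilon y'/\ell}^{-s}$ and $w_1=w_2\circ\Lambda$. Both weights satisfy
\[
|w_j(z)/w_j(z')-1|\lesssim\varepsilon\jb{z-z'}^{s+1}.
\]
Schur's test gives
\[
\|w_2Qw_1^{-1}-Q\|+\|w_1Pw_1^{-1}-P\|\lesssim\varepsilon .
\]
Let $Y=w_1\cS\varphi$. Then $w_1Pw_1^{-1}Y=Y$, so $\|PY-Y\|\lesssim\varepsilon\|Y\|$. Also $w_2Qw_1^{-1}Y=w_2\cS T\varphi$. By Theorem~\ref{thm:pl},
\[
\|QY\|=\|T\cS^*Y\|\asymp\|\cS^*Y\|=\|PY\| .
\]
Fixing $\varepsilon$ small in terms of $K$ and $d$, we conclude that $\|w_2\cS T\varphi\|\asymp\|w_1\cS\varphi\|$.

By Plancherel's theorem in $\omega'$, the left side is comparable to $\|\jb{\cdot/\ell}^{-s}T\varphi\|$. On the support of $\cS\varphi$ we have $|y|\lesssim\ell$. There, the relation $\omega/\ell=-\nabla_uc(y/\ell,y'/\ell)$ gives $w_1(z)\asymp\jb{\omega/\ell}^{-s}$. By \eqref{eq:Ir},
\[
I_f(\tau)\asymp\ell^{-n}\bigl\|\jb{\omega/\ell}^{-s}\cS\varphi\bigr\|^2 .
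\]
The right side does not depend on $f$, which proves the claim. Together with \eqref{eq:high}, this proves the lower bound in \eqref{eq:sob}.

\emph{Step 3: the upper bound for $|\tau|\le\delta$.} Write
\[
f_\theta(x)-f_\theta(0)=\nabla_uc(0,\theta)\cdot u+e_\theta(x).
\]
The function $e_\theta$ is bounded in $C^{N_d}$ on the ball of radius $3$, uniformly in $\theta$. Let $\chi$ be a smooth cutoff supported in that ball and equal to one on the ball of radius $2$.

Suppose first that $|\tau|\jb\theta\le1$. The function $\chi\,(e^{i\tau(f_\theta-f_\theta(0))}-1)$ has $H^s$ norm $\lesssim|\tau|\jb\theta$. Since $h$ has integral zero, $|T_\tau h_\tau(\theta)|\lesssim|\tau|\jb\theta\|h\|_{H^{-s}}$. This region contributes to \eqref{eq:I} at most a constant times
\[
\|h\|_{H^{-s}}^2\int\jb\theta^{1-2s}d\theta\lesssim\|h\|^2_{H^{-s}} .
\]

Suppose next that $|\tau|\jb\theta\ge1$, and substitute $\omega=\tau\nabla_uc(0,\theta)$. Then $\jb\omega\lesssim|\tau|\jb\theta$ and $d\theta\lesssim|\tau|^{-n}d\omega$. Since $2s=n+2$,
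\[
\tau^{-2}\jb\theta^{-2s}d\theta\lesssim\jb\omega^{-2s}d\omega .
\]
The Fourier transform of $\chi e^{i\tau e_\theta}$ is $O(\jb{\cdot}^{-N})$. By the Cauchy--Schwarz inequality,
\[
|T_\tau h_\tau(\theta)|^2\lesssim\int_{\R^d}\jb{\varpi+(\omega,0)}^{-N}|\hat h(\varpi)|^2\,d\varpi .
\]
Integrating against $\jb\omega^{-2s}d\omega$, and then over $|\tau|\le\delta$, gives at most a constant times $\|h\|^2_{H^{-s}}$. This proves \eqref{eq:sob}. \qed

\subsection*{Proof of Corollary \ref{cor:w1}}

Let $\phi$ be $1$-Lipschitz on the unit ball, with $\phi(0)=0$. Extend it to a function supported in the ball of radius $2$, with bounded Lipschitz constant. Its mollification at scale $\varepsilon\le1$ has uniform error $O(\varepsilon)$ and $H^s$ norm $O(\varepsilon^{1-s})$. By Kantorovich duality and \eqref{eq:sob},
\[
W_1(\mu,\nu)\lesssim\varepsilon+\varepsilon^{1-s}\zeta_f(\mu,\nu).
\]
Optimizing in $\varepsilon$ gives the exponent $1/s=2/(d+1)$. By \eqref{eq:kernel}, $\E\zeta_f^2(\hat\mu_N,\mu)=\E\,d_f(X,X')/(2N)\lesssim1/N$.

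For optimality we use jittered sampling, a standard device in discrepancy theory \cite{bc}. Let $\mu$ be uniform on a cube inside the ball. Divide the cube into $L^d$ equal cells. Let $\nu$ give mass $L^{-d}$ to one independent uniform point $X_j$ in each cell. Since $\nu$ has only $L^d$ atoms, $W_1(\mu,\nu)\gtrsim1/L$ for every realization.

For any Lipschitz slice, the expected squared Cram\'er distance is
\[
L^{-2d}\sum_j\int\mathrm{Var}\bigl(1_{\{f_\theta(X_j)\le t\}}\bigr)\,dt\le C_d\,\mathrm{Lip}(f_\theta)\,L^{-(d+1)},
\]
because each variance vanishes outside an interval of length $C_d\,\mathrm{Lip}(f_\theta)/L$. Integrating over $\theta$, some realization has $\zeta_f(\mu,\nu)=O(L^{-(d+1)/2})$. Letting $L\to\infty$ excludes every exponent larger than $2/(d+1)$. \qed

\end{document}
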